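# SHAP Beyond Tensor Trains: A Tractability Dichotomy, and Binarized Networks without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact SHAP explanations are intractable for most expressive models. Marzouk, Bassan and Katz showed that they can be computed in $\mathsf{NC}^2$ when the model and the data distribution are both *Tensor Trains*. We extend this theorem to a dichotomy over all shapes of *Tensor Networks*. The deciding quantity is the treewidth of the graph obtained by joining the model and the distribution along their features. If it is bounded, SHAP lies in $\mathsf{TC}^1\subseteq\mathsf{NC}^2$. On every other recursively enumerable class of shapes, SHAP is $\#\mathsf{W}[1]$-hard.

We then turn to binarized neural networks with $n$ inputs and width $W$. Without a sparsity assumption, the known algorithm takes time $n^{O(W)}$. Under empirical distributions we obtain time $2^{O(W^2)}$ times a polynomial, so SHAP is *fixed-parameter tractable in the width alone*. It also stays in $\mathsf{NC}^2$ up to width $O(\sqrt{\log n})$. Under independent distributions, the same problem is $\#\mathsf{W}[1]$-hard. Reductions from clique problems match both exponents.

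## 1 Introduction

SHAP [18] explains a prediction by assigning a Shapley value to each input feature. Computing these values exactly is $\#\mathsf P$-hard for many model classes [2, 26]. Exact algorithms must therefore exploit structure, both in the model and in the distribution from which absent features are drawn.

**Tensor Networks.** Marzouk, Bassan and Katz [20] describe both objects by Tensor Networks (TNs). Their main theorem places SHAP in $\mathsf{NC}^2$ when the two networks are Tensor Trains (TTs) over the same feature order. They prove $\#\mathsf P$-hardness for unrestricted TNs and leave intermediate shapes, such as Tree Tensor Networks, to future work. Later papers give efficient algorithms for TN surrogates of a coalitional game, including surrogates of bounded treewidth [11, 12, 21].

The main application in [20] is to Binarized Neural Networks (BNNs). There, SHAP is shown to be in $\mathsf{XP}$ for the width parameter, and in $\mathsf{FPT}$ once a sparsity parameter is added.

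**Contributions.** We strengthen both the main theorem of [20] and this application.

1. **A dichotomy for general TNs (Theorem 1).** SHAP is in $\mathsf{TC}^1$ whenever the *coupling graph* of the model and the distribution has bounded treewidth. Bond dimensions and tensor orders may be arbitrary. Unless $\mathsf{FPT}=\#\mathsf W[1]$, no other recursively enumerable class of shapes has even a polynomial-time algorithm.
2. **BNNs without sparsity (Theorem 2).** Under empirical distributions, width alone gives fixed-parameter tractability. The algorithm is parallel, and it covers all mixtures of product distributions with few distinct marginals.
3. **Matching hardness (Theorem 3).** Under independent or TT distributions, the sparsity parameter cannot be dropped. We also show that improving either exponent would speed up clique problems.

The table compares the results for BNNs of width $W$ with unrestricted sparsity, omitting polynomial factors.

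| Distribution | Previous bound [20] | This work |
|---|---|---|
| Empirical or uniform | $n^{O(W)}$ | $2^{O(W^2)}$, and $\mathsf{TC}^1$ for $W=O(\sqrt{\log n})$ |
| Independent, $q$ distinct marginals | $n^{O(W)}$ | $(q2^W)^{O(W)}$ |
| Independent or TT | $n^{O(W)}$ | $\#\mathsf W[1]$-hard |

These results sharpen the answers to two questions raised in [20].

**Can a TN shape be tractable without being parallelizable?** Not unless $\mathsf{FPT}=\#\mathsf W[1]$. The two properties hold for the same recursively enumerable classes.

**Does small width suffice to explain a BNN efficiently?** This depends on the distribution. It suffices for any background dataset, however correlated its features are. It does not suffice for independent features with arbitrary marginals.

The main text gives statements and proof sketches. The appendix contains the complete proofs and identifies the earlier ideas they use.

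## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ for an indicator. For a vector $u$, $|u|$ is the sum of its entries. For a polynomial or power series $F$, $F[u]$ is the coefficient of $z^u$, taken to be zero if $u$ has a negative entry. Input numbers are rationals in binary, and $|I|$ is the input length. Outputs are fractions, not necessarily in lowest terms.

**Complexity classes.** The classes $\mathsf{TC}^0$ and $\mathsf{TC}^1$ consist of the functions computed by polynomial-size threshold circuits of constant and logarithmic depth, respectively. We have $\mathsf{TC}^1\subseteq\mathsf{NC}^2$. All circuits are uniform, that is, constructible in space logarithmic in their size.

A problem with parameter $k$ is in $\mathsf{FPT}$ if it is solvable in time $f(k)|I|^{O(1)}$ for a computable $f$. It is in $\mathsf{XP}$ if it is solvable in time $|I|^{f(k)}$. Counting $k$-cliques is complete for $\#\mathsf W[1]$ [9]. Hardness always refers to Turing reductions.

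**Shapley values.** Let $\mathbb D=[N_1]\times\dots\times[N_n]$ with $n\ge1$. Given a model $M:\mathbb D\to\mathbb Q$, a distribution $P$ on $\mathbb D$ and a point $x\in\mathbb D$, the marginal SHAP values are

$$\phi_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\bigl(V(S\cup\{i\})-V(S)\bigr),\qquad V(S)=\mathbb E_{x'\sim P}\,M(x_S,x'_{\bar S}).$$

The task is to compute all $n$ values. Vector-valued models are handled coordinate by coordinate, in parallel. We will use the *efficiency* identity

$$\sum_i\phi_i=M(x)-\mathbb E_P M.\tag{1}$$

## 3 Tensor Networks, Coupling Graphs and Binarized Neural Networks

### 3.1 Tensor Networks

A TN is a loopless multigraph with $n$ labelled open *legs*, each attached to one vertex. Every edge, or *bond*, has a finite nonempty index set, and leg $j$ has index set $[N_j]$. Each vertex carries a tensor indexed by its incident bonds and legs. The value of the TN at $x$ is obtained by fixing the legs to $x$, multiplying the tensors, and summing over all bond indices. A TT is a path with one leg per vertex.

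Tensors may be stored densely or as lists of nonzero entries. Theorem 1 holds for both encodings.

A *distribution network* is a TN that is promised to represent a probability distribution. We require each of its connected components to have a leg, since a component without legs would only be a normalizing constant.

### 3.2 Layouts and coupling graphs

A *layout* consists of the graph of a model network and the graph of a distribution network, together with the positions of their legs. It specifies neither dimensions nor entries.

The *coupling graph* $\Gamma$ of a layout is the disjoint union of the two graphs, with the two legs labelled $j$ fused into one *feature edge* for each $j$. For two TTs over the same feature order, $\Gamma$ is a ladder and has treewidth at most 2.

For a class $\mathcal C$ of layouts, $\mathrm{SHAP}(\mathcal C)$ is the SHAP problem restricted to instances whose layout lies in $\mathcal C$.

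### 3.3 Binarized Neural Networks

A BNN has inputs in $\{\pm1\}^n$, weights in $\{\pm1\}$, rational biases and normalization parameters, and sign activations. Its *width* $W$ is the largest size of a non-input layer.

Up to negation, neuron $l$ of the first hidden layer tests whether $s_l(x)\ge R_l$, where

$$s_l(x)=\#\{j: w_{lj}x_j=1\},\qquad R_l\in\{0,\dots,n+1\}.$$

After padding that layer with unused neurons, we can write

$$M(x)=g\bigl(\mathbf 1[s_1(x)\ge R_1],\dots,\mathbf 1[s_W(x)\ge R_W]\bigr),\tag{2}$$

where $g$ is computed by the remaining layers. The sparsity parameter of [20] bounds the thresholds $R_l$. We place no bound on them. A plain majority neuron already has $R_l\approx n/2$.

## 4 From SHAP to Contractions: A General Framework

Both of our algorithms start from Owen's integral formula [22]. For $\mathbf t\in[0,1]^n$, define

$$U(\mathbf t)=\sum_{a,b\in\mathbb D}M(a)P(b)\prod_{j=1}^n\rho_j(a_j,b_j),\qquad \rho_j(a_j,b_j)=t_j\mathbf 1[a_j=x_j]+(1-t_j)\mathbf 1[a_j=b_j].$$

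The matrix $\rho_j$ is an average of the two slices of the router tensor of [20]. Let $\Delta_i(t)$ be the value of $U$ at $t_i=1$ minus its value at $t_i=0$, with all other coordinates equal to $t$.

**Lemma 1.** *There are rationals $\omega_1,\dots,\omega_n$, computable in $\mathsf{TC}^0$ from $n$ in unary, such that $\phi_i=\sum_{r=1}^n\omega_r\,\Delta_i(r/n)$ for every $i$.*

In [20], the Shapley weights are stored in a third TT, which imposes a linear order on the features. Lemma 1 only places a matrix on each feature edge, so it leaves the graph $\Gamma$ unchanged.

## 5 A Dichotomy for SHAP on TNs, and Other ML Models

### 5.1 Every class of layouts is parallelizable or hard

**Theorem 1.** *Let $\mathcal C$ be a recursively enumerable class of layouts.*

1. ***Bounded treewidth.** If the coupling graphs of $\mathcal C$ have bounded treewidth, then $\mathrm{SHAP}(\mathcal C)$ is in $\mathsf{TC}^1$.*
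2. ***Unbounded treewidth.** Otherwise, $\mathrm{SHAP}(\mathcal C)$ is $\#\mathsf W[1]$-hard when parameterized by the size of the layout. This holds even for dense tensors with nonnegative entries.*

*In particular, unless $\mathsf{FPT}=\#\mathsf W[1]$, the following are equivalent: bounded treewidth, membership in $\mathsf{TC}^1$, and solvability in polynomial time.*

*Proof Sketch.* For the first item, we view each tensor as a variable that ranges over its stored entries. We then evaluate $U$ along a tree decomposition of logarithmic depth.

For the second item, we encode clique counting in a grid minor of $\Gamma$. The grid may run through the distribution network, which must be normalized without solving a hard counting problem. We therefore let that network sample its indices uniformly and report, through a feature, whether its constraints hold. See Appendix C.

### 5.2 Consequences for other ML models

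Call a function a *sum of products* if it is given explicitly as $\sum_c\gamma_c\prod_jf_{cj}(x_j)$. Independent and empirical distributions have this form. So do linear models, and decision trees and additive tree ensembles given by their root-to-leaf paths, as in [20].

**Corollary 1.** *For every fixed $w\ge1$, SHAP is in $\mathsf{TC}^1$ in each of the following cases.*

1. *The model and the distribution are TNs on the same graph of treewidth at most $w$, with the same leg positions.*
2. *One of the two is a sum of products, and the other is any TN of treewidth at most $w$.*

The first case covers TTs, Tree Tensor Networks of any depth, tensor rings and grids of bounded height. The second covers, for example, tree ensembles under tree-structured Bayesian networks.

**Remark.** It is not enough to bound the treewidth of each network separately, a phenomenon also known for probabilistic circuits [14]. Take a graph with $\nu$ vertices, none isolated, and create a binary feature $x_{v,e}$ for each incident vertex-edge pair. Let $P$ copy one uniform bit per vertex to all features of that vertex. Let $M=\prod_{e=uv}(1-x_{u,e}x_{v,e})$. Both are TTs of bond dimension 2, but in different feature orders. Since $2^\nu\,\mathbb E_PM$ counts independent sets, SHAP is $\#\mathsf P$-hard for such pairs, by (1) and [25].

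## 6 A Fine-Grained Analysis of Width in BNNs

A *$q$-mixture* is an explicitly listed mixture of product distributions on $\{\pm1\}^n$ such that, within each component, the marginals $\Pr[x_j=1]$ take at most $q$ distinct values. The number of components is unrestricted. The uniform distribution is a 1-mixture, and every empirical distribution is a 2-mixture.

**Theorem 2.** *SHAP for BNNs of width $W$ under $q$-mixtures is computable by threshold circuits of size*

$$S=(q\,2^W)^{O(W)}\,|I|^{O(1)}$$

*and depth $O(\log S)$, and hence in sequential time of the same form. In particular, under empirical or uniform distributions:*

1. *SHAP is computable in time $2^{O(W^2)}|I|^{O(1)}$, so it is in $\mathsf{FPT}$ for the width alone.*
2. *SHAP is in $\mathsf{TC}^1$ for networks of width $O(\sqrt{\log n})$.*

The TT of [20] tracks all $W$ counters $s_l$, which can take $n^{\Theta(W)}$ joint values. We replace it by a matrix product whose dimension does not depend on $n$. The tool is the following lemma. It adapts the deformation recurrence that Harvey [10] introduced for computing zeta functions.

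**Lemma 2.** *Let $F_1,\dots,F_m\in\mathbb Z[z_1,\dots,z_W]$ be nonzero, with coefficients of at most $\beta$ bits. Let $D\ge\max(m,\sum_\tau\deg F_\tau)$, let $N\ge1$, and let $0\le n_\tau\le N$ for all $\tau$. For every $u\in\mathbb N^W$ with $|u|\le ND$, the coefficient $\bigl(\prod_\tau F_\tau^{n_\tau}\bigr)[u]$ is an entry of a vector*

$$B_N\cdots B_1X_0,$$

*where the $B_s$ are square matrices of dimension $K\le(9D)^W$. The coefficient is computable by threshold circuits of size $(KN\beta)^{O(1)}$ and depth $O(\log(KN\beta))$.*

*Proof Sketch (Theorem 2).* Lemma 1 reduces SHAP to expectations under product distributions with at most $2q+1$ distinct marginals. The generating polynomial of $(s_1,\dots,s_W)$ is then a product of powers of at most $(2q+1)2^W$ polynomials. The thresholds contribute powers of one further polynomial, and Lemma 2 applies. See Appendix D.

The next theorem addresses both the dependence on $q$ and the quadratic exponent.

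**Theorem 3.** *Let $2\le k\le\nu$. The $k$-cliques of a graph with $\nu$ vertices can be counted in time $2^{O(k^2)}\nu^{O(1)}$, given a SHAP oracle for BNNs with one hidden layer. All queries have length $\nu^{O(1)}$, and they can all be taken of either one of the following forms.*

1. ***Independent distributions.** The width is $4k+2$, and $P$ is a product distribution.*
2. ***Empirical distributions.** The width is $O(k+\log\nu)$, and $P$ is a point mass.*

*Proof Sketch.* We express clique counting by $2k$ linear equations in $k^2+2k$ integers, each restricted to a prescribed set. Each integer is the number of ones in a block of features. Independent features cannot confine this number to an arbitrary set, but a first-order perturbation of their marginals can, and interpolation extracts the first-order term. For the second item, we work modulo small primes and encode the marginals in $O(\log\nu)$ extra equations through discrete logarithms. See Appendix E.

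The $h\times h$ Clique problem [17] asks whether a graph on $[h]\times[h]$ has a clique with one vertex in each row.

**Corollary 2.** *Consider SHAP for BNNs, parameterized by width.*

1. *Under independent or TT distributions, it is $\#\mathsf W[1]$-hard. Moreover, an $f(W)|I|^{o(W)}$-time algorithm would count $k$-cliques in time $f'(k)\nu^{o(k)}$.*
2. *Under empirical distributions, a $2^{o(W^2)}|I|^{O(1)}$-time algorithm would solve $h\times h$ Clique in time $O(2^{\varepsilon h\log h})$ for every $\varepsilon>0$.*

Bounds of this type are traditionally phrased through the Exponential Time Hypothesis. A refutation of that hypothesis has recently been claimed (see the discussion in [7]). We therefore state them as implications, which hold regardless.

## 7 Limitations and Future Work

Theorem 1 classifies layouts when dimensions may grow with the input. If all dimensions are fixed, classes of slowly growing treewidth can also be tractable, and we do not classify those. Our lower bounds are conditional on the hardness of clique problems. Theorem 2 is an asymptotic result whose matrices are large even at modest width, and we have not implemented it. It would be interesting to know whether it extends to a fixed Markov chain as the distribution.

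## 8 Conclusion

The tractability of SHAP for Tensor Trains is one case of a general criterion: bounded treewidth of the coupling graph. Under a standard assumption, this criterion is exact for both sequential and parallel computation. For binarized networks, width alone makes SHAP fixed-parameter tractable under empirical distributions. Under the same assumption, it does not do so under independent or TT distributions. This settles the role of width for all three distribution classes considered in [20].

# Appendix

- **Appendix A** discusses related work and the origin of our tools.
- **Appendix B** states the external results we use and proves Lemma 1.
- **Appendix C** proves Theorem 1 and Corollary 1.
- **Appendix D** proves Lemma 2 and Theorem 2.
- **Appendix E** proves Theorem 3 and Corollary 2.

## A Extended Related Work

**SHAP and TNs.** TN-SHAP [11] recovers Shapley values from evaluations of a multilinear surrogate along the diagonal. TN-SHAP-G [12] is the closest work to Theorem 1(1): it gives a sequential polynomial-time algorithm for surrogates of bounded treewidth. QuadraSHAP [21] uses quadrature to treat product games in logarithmic parallel time, and includes an extension to TNs. Lemma 1 is the same classical device, and we claim no novelty for it. We are not aware of an earlier classification of model-distribution layouts. For general neural networks, Verified SHAP [4] computes provable bounds, with exponential worst-case time to reach exact values.

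**Treewidth and counting.** The link between contraction and treewidth is due to Markov and Shi [19]. Grid-minor dichotomies for counting appear in Dalmau and Jonsson [6]. Lanzinger [16] proves one for queries of degree 2, which correspond to closed TNs with Boolean entries. Appendix C follows this method. The additional step for SHAP is to produce, on any prescribed layout, a normalized distribution and a point at which the model's value is known.

**Coefficient extraction.** Harvey [10] computes coefficients of a power $F^N$ by gradually deforming a power of $z_0^D+\dots+z_W^D$ into it. This is the central idea of Lemma 2. Our version handles several factors with different exponents without adding a variable for each factor. That keeps the dependence on $W$ singly exponential.

**Integer programs with few constraints.** Feasibility of a $0/1$ program with $W$ constraints and $0/1$ coefficients can be decided in time $2^{O(W^2)}$ times a polynomial, by merging equal columns [24]. For recent work on counting solutions of integer programs, see [5]. In our setting, merging equal columns attaches binomial weights to the solutions, and Lemma 2 is what handles those weights.

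Appendix E uses Behrend's convexity argument [3], in the manner of clique-to-sum reductions [1], and polynomial interpolation [25]. It also uses the splitting of large coefficients into binary digits [15, 24], and a passage from $0/1$ to $\pm1$ coefficients similar to that in [24].

## B Background

We rely on the following published results.

**Fact 1 [13].** Iterated sums and products of binary integers, and iterated products of univariate integer polynomials, are in $\mathsf{TC}^0$.

**Fact 2 [8].** For every fixed $w$, there is a logspace algorithm that takes a graph with $p$ vertices and treewidth at most $w$, and outputs a rooted binary tree decomposition of width $O(w)$ and depth $O(\log p)$.

**Fact 3 [23].** For every $k$, every graph of sufficiently large treewidth has the $k\times k$ grid as a minor.

We also use that $\mathsf{TC}^1$ contains the logspace functions and is closed under composition.

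**Encoding cliques.** Let $H$ be a simple graph on $[\nu]$, and let $\kappa$ be its number of ordered $k$-cliques. Call $(a,b)\in[\nu]^2$ *admissible* for $(i,j)\in[k]^2$ if either $i=j$ and $a=b$, or $i\ne j$ and $ab\in E(H)$. Then

$$\kappa=\#\{(a_1,\dots,a_k,b_1,\dots,b_k):\ (a_i,b_j)\text{ is admissible for }(i,j)\text{, for all }i,j\}.\tag{3}$$

**Proof of Lemma 1.** Expanding the product of the $\rho_j$ gives

$$U(\mathbf t)=\sum_{S\subseteq[n]} V(S)\prod_{j\in S}t_j\prod_{j\notin S}(1-t_j).$$

Hence

$$\Delta_i(t)=\sum_{S\not\ni i}t^{|S|}(1-t)^{n-1-|S|}\bigl(V(S\cup\{i\})-V(S)\bigr).$$

Since $\int_0^1t^s(1-t)^{n-1-s}dt=s!\,(n-1-s)!/n!$, we have $\phi_i=\int_0^1\Delta_i(t)\,dt$. The polynomial $\Delta_i$ has degree less than $n$. Lagrange interpolation therefore gives the claim with

$$\omega_r=\int_0^1\prod_{r'\in[n]\setminus\{r\}}\frac{nt-r'}{r-r'}\,dt.$$

By Fact 1, this product can be expanded and integrated term by term in $\mathsf{TC}^0$. ∎

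## C The Dichotomy for General TNs

### C.1 Bounded treewidth

By Lemma 1, it suffices to evaluate $U$ in parallel at $2n^2$ points whose coordinates are multiples of $1/n$. Fix one such point.

**Reformulation.** Regard each vertex of $\Gamma$ as a variable whose values are the stored positions of its tensor. Each variable has at most $|I|$ values. Introduce the following factors:

- For each vertex, the tensor entry at the chosen position.
- For each bond, the indicator that the positions chosen at its endpoints agree on its index.
- For each feature edge $j$, the number $\rho_j(a_j,b_j)$. Here $a_j$ and $b_j$ are read from the positions chosen at its model and distribution endpoints.

Then $U(\mathbf t)$ is the sum, over all assignments, of the product of the factors. Every factor depends on one vertex or on two adjacent vertices. We scale each factor by a common denominator of its values, and divide by the product of the scales at the end. By Fact 1, we may thus assume that the factors are integers of polynomial length.

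**Evaluation.** Compute the decomposition of Fact 2. Assign each factor to the first bag that contains its variables. For a node $d$ and an assignment $\alpha$ to its bag, let $\psi_d(\alpha)$ be the product of the factors assigned to $d$. Define

$$Y_d(\alpha)=\psi_d(\alpha)\prod_{c\text{ child of }d}\ \sum_{\alpha'}Y_c(\alpha'),\tag{4}$$

where $\alpha'$ ranges over the assignments to the bag of $c$ that agree with $\alpha$ on common vertices.

A vertex that occurs below $d$, but not in the bag of $d$, occurs only in the subtree of a single child. By induction, $Y_d(\alpha)$ is the sum, over all assignments to such vertices, of the product of the factors assigned to the subtree of $d$. Summing the root table therefore gives $U(\mathbf t)$.

**Complexity.** Each table has $|I|^{O(w)}$ entries, where $w$ is the treewidth bound. Each entry is a sum of at most $|I|^{|I|}$ products of $O(|I|)$ factors, so it has polynomial length. By Fact 1, a $\mathsf{TC}^0$ circuit applies (4) to all nodes of one depth at once. Selecting the children's tables also takes constant depth. There are $O(\log|I|)$ depths, and the preprocessing is in logspace. This proves Theorem 1(1). ∎

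### C.2 Unbounded treewidth

We are given $H$ and $k\ge2$, and we compute $\kappa$. Enumerate $\mathcal C$ until a layout appears whose coupling graph $\Gamma$ has a $k\times k$ grid minor. This terminates by Fact 3. The time taken and the size of the layout are computable functions of $k$.

**Step 1: Constraints on $\Gamma$.** Fix the branch sets of the minor. For each grid edge, choose one edge of $\Gamma$ that joins the two corresponding branch sets, and call it a *connector*. A connector is *horizontal* if it joins $(i,j)$ to $(i,j+1)$, and *vertical* otherwise.

Inside branch set $(i,j)$, choose a minimal tree $T_{ij}$ that contains the endpoints of its connectors. Every leaf of $T_{ij}$ meets one of these at most four connectors. Hence each vertex meets at most four tree edges and connectors in total.

Give each edge $e$ of $\Gamma$ an alphabet $\Sigma_e$. It is $[\nu]^2$ for tree edges, $[\nu]$ for connectors, and a singleton otherwise.

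For a vertex $v$ of $T_{ij}$, define a Boolean function $\chi_v$ of the labels on its incident edges. It equals 1 exactly when there is a pair $(a,b)$, admissible for $(i,j)$, such that:

- all incident tree edges are labelled $(a,b)$;
- all incident horizontal connectors are labelled $a$;
- all incident vertical connectors are labelled $b$.

At every other vertex, set $\chi_v=1$.

Consider a labelling that satisfies every $\chi_v$. It determines a single pair for each $T_{ij}$, because the tree is connected and meets connectors of both directions. The first component of the pair is constant along grid rows, and the second along grid columns. Conversely, any such family of admissible pairs determines one satisfying labelling. By (3), there are exactly $\kappa$ satisfying labellings.

**Step 2: The distribution.** In each component of the distribution graph, choose one feature edge and call it the *signal edge*. Choose a spanning tree of the component, rooted at the endpoint of that edge. The *outgoing edge* of a vertex is the edge to its parent, or the signal edge if the vertex is the root.

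Give every outgoing edge the index set $\Sigma_e\times\{0,1\}$, and call the extra bit its *flag*. Every other edge keeps the index set $\Sigma_e$. At a distribution vertex $v$, place the indicator tensor of the condition

$$\text{outgoing flag of }v\;=\;\chi_v\cdot\prod_{c\text{ child of }v}(\text{outgoing flag of }c).$$

Let $\Lambda=\prod_e|\Sigma_e|$, where $e$ ranges over the edges with an endpoint in the distribution graph. For each of the $\Lambda$ labellings of these edges, exactly one choice of flags satisfies all the conditions, by induction from the leaves. Dividing one tensor by $\Lambda$ therefore makes the network a probability distribution $P$. Moreover, a signal flag equals 1 exactly when all constraints in its component hold.

**Step 3: The model.** At a model vertex $v$, place the tensor $\chi_v$ multiplied by the flags of all incident signal edges. Then

$$\mathbb E_PM=\sum_{a\in\mathbb D}M(a)P(a)=\kappa/\Lambda.$$

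Choose a point $x$ in which some signal flag is 0. Then $M(x)=0$, and (1) gives $\kappa=-\Lambda\sum_i\phi_i$.

**Complexity.** A vertex of degree $d$ carries a dense tensor with at most $2^d\nu^8$ entries. The reduction thus runs in time $f(k)\nu^{O(1)}$. This proves Theorem 1(2). ∎

### C.3 Proof of Corollary 1

In the first case, take a tree decomposition of the common graph, and replace each vertex in each bag by its two copies. The result is a decomposition of $\Gamma$ of width at most $2w+1$.

In the second case, represent $\sum_c\gamma_c\prod_jf_{cj}(x_j)$ by a star. The center has entry $\gamma_c$ at position $(c,\dots,c)$, is zero elsewhere, and is stored sparsely. Leaf $j$ carries leg $j$ and the matrix $f_{cj}(x_j)$. This network is constructible in logspace. Deleting the center from $\Gamma$ leaves the other network with pendant vertices attached, so $\Gamma$ has treewidth at most $w+1$.

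Theorem 1(1) applies in both cases. ∎

## D Computing SHAP for BNNs without Sparsity

### D.1 Proof of Lemma 2

Add a variable $z_0$, and let $\theta_i=z_i\,\partial/\partial z_i$ for $0\le i\le W$. Note that $(\theta_iF)[\eta]=\eta_iF[\eta]$ for every exponent vector $\eta$.

**Step 1: Splitting the product into $N$ factors.** Let $\hat F_\tau$ be the homogenization of $F_\tau$. For $s\in[N]$, put

$$J_s=\{\tau:n_\tau>N-s\},\qquad Q_s=z_0^{d_s}\prod_{\tau\in J_s}\hat F_\tau,$$

where $d_s\ge0$ is chosen so that $Q_s$ has degree $D$. Let $A_0=1$ and $A_s=Q_1\cdots Q_s$. Then

$$A_s=z_0^{d_1+\dots+d_s}\prod_{\tau\in J_s}\hat F_\tau^{\,n_\tau-N+s}.$$

The required coefficient is therefore $A_N[\hat u]$, where $\hat u=(ND-|u|,u)$.

Define

$$R_{s,i}=\mathbf 1[i=0]\,(d_1+\dots+d_s)\,Q_s+\sum_{\tau\in J_s}(n_\tau-N+s)\,(\theta_i\hat F_\tau)\,\frac{Q_s}{\hat F_\tau}.$$

Each $\hat F_\tau$ in this sum divides $Q_s$. Hence $R_{s,i}$ is an integer polynomial, homogeneous of degree $D$ or zero. The product rule gives

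$$\theta_iA_s=A_{s-1}R_{s,i}.\tag{5}$$

**Step 2: The deformation.** For $r\ge0$ and $0\le s\le N$, put

$$E_r=\frac1{r!}\Bigl(\frac{z_0^D+\dots+z_W^D}{D}\Bigr)^{r},\qquad G_s=E_{N-s}A_s.$$

Every $G_s$ is homogeneous of degree $ND$. The sequence starts at $G_0=E_N$ and ends at $G_N=A_N$.

We have $\theta_iE_{r+1}=z_i^DE_r$ and $Q_sG_{s-1}=E_{N-s+1}A_s$. Applying $\theta_i$ to the second identity and using (5) gives

$$\theta_i(Q_sG_{s-1})=z_i^D\,G_s+R_{s,i}\,G_{s-1}.$$

Let $e_i$ be the $i$-th unit vector. Comparing coefficients at any $\eta\in\mathbb Z^{W+1}$ yields

$$G_s[\eta-De_i]=\sum_{y\in\mathbb N^{W+1},\ |y|=D}\bigl(\eta_i\,Q_s[y]-R_{s,i}[y]\bigr)\,G_{s-1}[\eta-y].\tag{6}$$

**Step 3: A small set of coefficients closed under (6).** Let

$$\Omega=\{a\in\mathbb N^{W+1}:|a|=(W+1)D\},\qquad v=\hat u+(D,\dots,D).$$

Define vectors $X_s$, indexed by $\Omega$, by $X_s(a)=G_s[v-a]$.

For $a\in\Omega$, let $i$ be the first index with $a_i\ge D$. Such an index exists by averaging. Applying (6) with $\eta=v-a+De_i$ gives

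$$X_s(a)=\sum_{|y|=D}\bigl((v_i-a_i+D)\,Q_s[y]-R_{s,i}[y]\bigr)\,X_{s-1}(a-De_i+y).\tag{7}$$

Every vector $a-De_i+y$ lies in $\Omega$. Thus (7) has the form $X_s=B_sX_{s-1}$ for an integer matrix $B_s$. The required coefficient is $X_N(D,\dots,D)$.

The initial vector is given by the multinomial theorem. If $v-a=D\,(r_0,\dots,r_W)$ with all $r_i\in\mathbb N$, then $X_0(a)=D^{-N}/(r_0!\cdots r_W!)$. Otherwise $X_0(a)=0$. In particular, $D^NN!\,X_0$ is an integer vector.

The dimension is

$$K=|\Omega|=\binom{(W+1)D+W}{W}\le\bigl(e(2D+1)\bigr)^W\le(9D)^W.$$

**Complexity.** We have $m\le D\le K$ and $W\le K$. A homogeneous polynomial of degree at most $D$ has at most $K$ coefficients.

Each $Q_s$, and each summand of $R_{s,i}$, is a scalar times a product of at most $m+1$ polynomials whose degrees sum to at most $D$. We compute the quotient $Q_s/\hat F_\tau$ by omitting a factor. The entries of $B_s$ have $(KN\beta)^{O(1)}$ bits, and so do the entries of every product of at most $N$ of these matrices.

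We multiply the polynomials, and then the matrices, along balanced binary trees. By Fact 1, each multiplication takes constant depth and size $(KN\beta)^{O(1)}$. The stated bounds follow. ∎

### D.2 Proof of Theorem 2

**Step 1: From SHAP to expectations.** SHAP values are linear in $P$, so we treat the components of the mixture in parallel. Let $P$ be a product distribution whose marginals $p_j$ take at most $q$ values.

By definition, $U(\mathbf t)$ is then the expectation of $M$ under the product distribution with marginals

$$\pi_j=t_j\mathbf 1[x_j=1]+(1-t_j)p_j.$$

At each of the $2n^2$ points required by Lemma 1, all but one of the $t_j$ are equal. Hence the $\pi_j$ take at most $2q+1$ values. Fix one such distribution.

**Step 2: From expectations to cumulative probabilities.** Tabulate the function $g$ of (2). Each later layer is a map between sets of at most $2^W$ points. We tabulate these maps in parallel and compose them along a balanced tree.

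By Möbius inversion, write $g(h)=\sum_{J\subseteq[W]}c_J\prod_{l\in J}(1-h_l)$. Then

$$\mathbb E\,M=\sum_{J\subseteq[W]}c_J\Pr[s_l\le u^J_l\text{ for all }l],$$

where $u^J_l=R_l-1$ for $l\in J$, and $u^J_l=n$ otherwise. A term vanishes if $u^J$ has a negative entry. It remains to compute $\Pr[s\le u]$ for a given $u\in\{0,\dots,n\}^W$.

**Step 3: From probabilities to coefficients.** The probability generating polynomial of $s=(s_1,\dots,s_W)$ is $F=\prod_{j=1}^nF_j$, where

$$F_j=\pi_j\prod_{l:\,w_{lj}=1}z_l+(1-\pi_j)\prod_{l:\,w_{lj}=-1}z_l.$$

Each $F_j$ is nonzero and has degree at most $W$. There are at most $(2q+1)2^W$ distinct ones.

Let $C=\prod_l(1-z_l)$. As power series, $\Pr[s\le u]=(F/C)[u]$. Put $N=nW\ge|u|$. The binomial theorem gives

$$\frac1C=\sum_{\lambda=0}^{N}(-1)^\lambda\binom{N+1}{\lambda+1}C^\lambda+\frac{(1-C)^{N+1}}{C}.$$

Since $1-C$ has no constant term, the last summand has no monomial of degree at most $N$. Therefore

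$$\Pr[s\le u]=\sum_{\lambda=0}^N(-1)^\lambda\binom{N+1}{\lambda+1}\,(C^\lambda F)[u].$$

**Step 4: Applying Lemma 2.** Group equal factors $F_j$ and clear their denominators. Up to a known scalar, $C^\lambda F$ is then a product of powers of at most $(2q+1)2^W+1$ integer polynomials. Each has degree at most $W$ and exponent at most $N$. Lemma 2 applies with

$$D=W\bigl((2q+1)2^W+1\bigr),\qquad K\le(9D)^W=(q2^W)^{O(W)}.$$

**Complexity.** For each mixture component we make at most $2n^2\cdot2^W(N+1)$ calls to Lemma 2, all in parallel. Apart from the tabulation in Step 2, the remaining work consists of comparisons, counting, and iterated sums and products. By Fact 1, the whole circuit has size $S=(q2^W)^{O(W)}|I|^{O(1)}$ and depth $O(\log S)$. Taking $q\le2$ gives the two special cases. ∎

## E Lower Bounds for BNNs

For $A\in\{0,1\}^{r\times n}$, $b\in\mathbb N^r$ and positive rational weights $\mu_1,\dots,\mu_n$, define

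$$Z(A,b;\mu)=\sum_{y\in\{0,1\}^n:\ Ay=b}\ \prod_j\mu_j^{y_j}.$$

We write $Z(A,b)$ when all weights equal 1.

### E.1 From cliques to weighted counting

**Lemma 3.** *The number $\kappa$ can be computed in time $2^{O(k^2)}\nu^{O(1)}$ from values $Z(A,b;\mu)$ on instances with $2k$ rows and length $\nu^{O(1)}$.*

*Proof.* **Step 1: A code for vertices.** For $a\in[\nu]$, let $c(a)=a+(k\nu+1)a^2$. We claim that

$$c(a_1)+\dots+c(a_k)=k\,c(a)\quad\Longrightarrow\quad a_1=\dots=a_k=a.\tag{8}$$

Reducing modulo $k\nu+1$ gives $\sum_i a_i=ka$, since both numbers lie in $[k\nu]$. It follows that $\sum_i a_i^2=ka^2$, and so $\sum_i(a_i-a)^2=0$.

**Step 2: The equations.** Let $B=k\,c(\nu)+1$ and $L=B^2=\nu^{O(1)}$. We use $m=k^2+2k$ *types*: the pairs $(i,j)\in[k]^2$, and symbols $\mathrm{row}_i$ and $\mathrm{col}_j$. Each type $\tau$ has a set $S_\tau\subseteq[L]$:

$$\begin{aligned}
S_{ij}&=\{c(a)+B\,c(a'):\ (a,a')\text{ admissible for }(i,j)\},\\
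S_{\mathrm{row}_i}&=\{L-k\,c(a)-Bd:\ a\in[\nu],\ 0\le d<B\},\\
S_{\mathrm{col}_j}&=\{L-d-Bk\,c(a'):\ a'\in[\nu],\ 0\le d<B\}.
\end{aligned}$$

Consider the $2k$ equations

$$\xi_{\mathrm{row}_i}+\sum_j\xi_{ij}=L\quad(i\in[k]),\qquad \xi_{\mathrm{col}_j}+\sum_i\xi_{ij}=L\quad(j\in[k]).\tag{9}$$

Suppose $\xi_{ij}=c(a_{ij})+B\,c(a'_{ij})\in S_{ij}$ for all $i,j$. Adding $k$ such numbers produces no carry in base $B$. By (8), equation $i$ of the first group has a solution $\xi_{\mathrm{row}_i}\in S_{\mathrm{row}_i}$ exactly when $a_{ij}$ does not depend on $j$. That solution is then unique. Likewise, equation $j$ of the second group is solvable in $S_{\mathrm{col}_j}$ exactly when $a'_{ij}$ does not depend on $i$. By (3), system (9) has exactly $\kappa$ solutions in $\prod_\tau S_\tau$.

For univariate polynomials $f_\tau$ of degree at most $L$, define the multilinear form

$$\Phi\bigl((f_\tau)_\tau\bigr)=\sum_{\xi\in\{0,\dots,L\}^m\text{ satisfying (9)}}\ \prod_\tau f_\tau[\xi_\tau].$$

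Then $\kappa=\Phi((g_\tau)_\tau)$, where $g_\tau=\sum_{\xi\in S_\tau}z^\xi$.

Let $Ay=b$ be the system obtained from (9) by substituting $\xi_\tau=y_{\tau1}+\dots+y_{\tau L}$. For any weights,

$$Z(A,b;\mu)=\Phi\Bigl(\bigl(\textstyle\prod_{j=1}^L(1+\mu_{\tau j}z)\bigr)_\tau\Bigr).\tag{10}$$

**Step 3: Perturbation.** Let $\Pi=\prod_{j=1}^L(1+jz)$ and $\Pi_j=\Pi/(1+jz)$. The polynomial $g_\tau/z$ has degree less than $L$. Lagrange interpolation at the points $-1/j$ gives

$$g_\tau=z\sum_{j=1}^Lr_{\tau j}\Pi_j,\qquad r_{\tau j}=\frac{-j\,g_\tau(-1/j)}{\Pi_j(-1/j)}.$$

These rationals are computable in time $L^{O(1)}$. Consequently,

$$\Pi_{\tau,\varepsilon}:=\prod_{j=1}^L\bigl(1+(j+\varepsilon r_{\tau j})z\bigr)\equiv\Pi+\varepsilon g_\tau\pmod{\varepsilon^2}.$$

Thus $\Psi(\varepsilon)=\Phi((\Pi_{\tau,\varepsilon}-\Pi)_\tau)$ is a polynomial of degree at most $mL$, and its coefficient of $\varepsilon^m$ is $\kappa$. By multilinearity and (10),

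$$\Psi(\varepsilon)=\sum_{J}(-1)^{m-|J|}\,Z(A,b;\mu^{J,\varepsilon}),\qquad \mu^{J,\varepsilon}_{\tau j}=j+\varepsilon\,r_{\tau j}\,\mathbf 1[\tau\in J],$$

where $J$ ranges over all sets of types.

Let $\varepsilon_0=1/\bigl(mL(1+\max_{\tau,j}|r_{\tau j}|)\bigr)$. Evaluate $\Psi$ at $0,\varepsilon_0,\dots,mL\varepsilon_0$ and interpolate. At these points, all weights are positive and have length $\nu^{O(1)}$. The number of queries is $2^m(mL+1)$. ∎

### E.2 Removing the weights

**Lemma 4.** *On an instance with $r$ rows and length $\sigma$, the value $Z(A,b;\mu)$ can be computed in time $\sigma^{O(1)}$ from unweighted counts $Z(A',b')$, where each $A'$ is a $0/1$ matrix with $r+O(\log\sigma)$ rows.*

*Proof.* **Step 1: Discrete logarithms.** Write $\mu_j=u_j/d$ with positive integers of polynomial length. Then $d^nZ(A,b;\mu)$ is an integer between 0 and $\prod_j(d+u_j)$. By the Chinese remainder theorem, it suffices to find it modulo $\sigma^{O(1)}$ primes that do not divide $d\prod_ju_j$. Only $\sigma^{O(1)}$ primes are excluded. By Chebyshev's bound, enough suitable primes $p\le\sigma^{O(1)}$ exist.

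Fix such a prime. By exhaustive search, find a generator $\alpha$ of $\mathbb F_p^\times$ and exponents $0\le\eta_j<p$ with $\mu_j=\alpha^{\eta_j}$ in $\mathbb F_p$. In $\mathbb F_p$ we have

$$Z(A,b;\mu)=\sum_{E=0}^{np}\alpha^E\,|\mathcal Y_E|,\qquad \mathcal Y_E=\Bigl\{y\in\{0,1\}^n:Ay=b,\ \sum_j\eta_jy_j=E\Bigr\}.$$

It remains to compute each $|\mathcal Y_E|$.

**Step 2: Binary digits.** Let $\ell=\lceil\log_2p\rceil$, and let $\eta_{jl}$ be bit $l$ of $\eta_j$. For $0\le l\le\ell$, put $T_l(y)=\sum_j\lfloor\eta_j/2^l\rfloor\,y_j$. Then

$$T_\ell=0,\qquad T_l=\sum_j\eta_{jl}\,y_j+2T_{l+1}\quad(l<\ell),\qquad T_0=\sum_j\eta_jy_j.$$

Fix an integer $\lambda\ge1$. For each $l$, add four blocks of $\lambda$ new binary variables. Denote the sums of these blocks by $a_l,a'_l,\bar a_l,\bar a'_l$. Append the following $4\ell+5$ equations to $Ay=b$:

$$\begin{aligned}
&a_l+\bar a_l=\lambda,\qquad a'_l+\bar a_l=\lambda,\qquad a_l+\bar a'_l=\lambda&&(0\le l\le\ell),\\
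&\textstyle\sum_j\eta_{jl}\,y_j+a_{l+1}+a'_{l+1}+\bar a_l=\lambda&&(0\le l<\ell),\\
&a_\ell=0,\qquad a_0=E.
\end{aligned}$$

All coefficients are 0 or 1. The enlarged system holds exactly when $y\in\mathcal Y_E$ and, for all $l$,

$$a_l=a'_l=T_l(y),\qquad \bar a_l=\bar a'_l=\lambda-T_l(y).$$

Its number of solutions is therefore

$$\sum_{y\in\mathcal Y_E}\ \prod_{l=0}^{\ell}\binom{\lambda}{T_l(y)}^{4}.$$

This is a polynomial in $\lambda$ of degree at most $4(\ell+1)np$. We interpolate it from the counts at $\lambda=1,\dots,4(\ell+1)np+1$. Since $\binom{-1}{T}=(-1)^T$, its value at $\lambda=-1$ is $|\mathcal Y_E|$. ∎

### E.3 From linear systems to BNNs

**Lemma 5.** *Given $A\in\{0,1\}^{r\times n}$, $b\in\mathbb N^r$ and $0\le s\le n$, one can construct in polynomial time a BNN $M_s$ with one hidden layer of width $2r+2$ that behaves as follows. On the input $x_j=2y_j-1$, it outputs $+1$ if $Ay=b$ and $|y|=s$, and $-1$ otherwise.*

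*Proof.* The condition $|y|=s$ is the equation $\sum_jx_j=2s-n$. Under this condition, row $l$ of $Ay=b$ is equivalent to

$$\sum_j(2A_{lj}-1)\,x_j=4b_l-2\sum_jA_{lj}-2s+n.$$

We thus have $r+1$ equations $\langle w,x\rangle=c$, with $w\in\{\pm1\}^n$ and $c\in\mathbb Z$. Such an equation holds exactly when the two neurons $\operatorname{sign}(\langle w,x\rangle-c+\tfrac12)$ and $\operatorname{sign}(-\langle w,x\rangle+c+\tfrac12)$ both output $+1$. An output neuron with all weights 1 and bias $-(2r+1)$ computes the conjunction of these $2r+2$ neurons. ∎

### E.4 Proof of Theorem 3

By Lemma 3, it suffices to compute $Z(A,b;\mu)$ on instances with $2k$ rows and length $\nu^{O(1)}$.

**Independent distributions.** Let $P$ be the product distribution with $\Pr[x_j=1]=\mu_j/(1+\mu_j)$. With the networks of Lemma 5,

$$Z(A,b;\mu)=\prod_j(1+\mu_j)\cdot\sum_{s=0}^n\frac{1+\mathbb E_PM_s}{2}.$$

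By (1), each expectation follows from one SHAP query and one evaluation of $M_s$. The width is $4k+2$.

**Empirical distributions.** By Lemma 4, it suffices to compute unweighted counts $Z(A',b')$ with $O(k+\log\nu)$ rows and $n'=\nu^{O(1)}$ columns.

Add a variable $y_0$ and the equation $y_0=1$. For $0\le s\le n'$, build the network $M_{s+1}$ of Lemma 5 for this enlarged system. We explain the all-$(+1)$ input, with $P$ the point mass at the all-$(-1)$ input.

For $S\subseteq[n']$, the difference $V(S\cup\{0\})-V(S)$ equals 2 if $|S|=s$ and the indicator vector of $S$ solves $A'y=b'$. Otherwise it equals 0. Hence

$$\phi_0=\frac{2\,s!\,(n'-s)!}{(n'+1)!}\cdot\#\{y\in\{0,1\}^{n'}:A'y=b',\ |y|=s\}.$$

Summing the recovered counts over $s$ gives $Z(A',b')$. The width is $O(k+\log\nu)$. ∎

### E.5 Proof of Corollary 2

The first item follows from Theorem 3(1), since a product distribution is a TT of bond dimension 1.

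For the second item, fix $\delta>0$. Put $N=h\log_2h$ and $k=\lceil\delta\sqrt N\rceil$, so that $2\le k\le h$ for large $h$. Split the rows of the $h\times h$ instance into $k$ nonempty groups of at most $\lceil h/k\rceil$ rows.

Form a new graph whose vertices are the cliques that consist of one vertex from each row of a single group. Join two of them if they belong to different groups and their union is a clique. The original instance is positive exactly when the new graph has a $k$-clique. The number $\nu$ of its vertices satisfies

$$\nu\le k\,h^{\lceil h/k\rceil}=2^{O(\sqrt N)}$$

for fixed $\delta$. If $\nu<k$, we reject.

Otherwise, Theorem 3(2) makes $2^{O(k^2)}\nu^{O(1)}$ queries, each of width $O(\sqrt N)$ and length $2^{O(\sqrt N)}$. The assumed algorithm answers each query in time $2^{o(N)}$. The total time is $2^{c\delta^2N+o(N)}$ for an absolute constant $c$. Choosing $\delta$ with $c\delta^2<\varepsilon$ completes the proof. ∎
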